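\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{The reach of amplified optical links for secret key distillation under passive restricted eavesdropping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An eavesdropper who passively collects only a fraction $\kappa$ of the light lost from a channel of transmissivity $\eta$ leaves a key rate of order $\eta/\kappa$ at high loss. We ask how much more the same restriction is worth when amplifiers are placed along the line and she collects that fraction from every span. We consider pure loss spans joined by arbitrary multimode Gaussian channels, whose internal noise is hidden from her, and impose no energy constraint. For any fixed number $k\ge1$ of stations and small $\kappa$, the optimal high-loss key rate is of order $\eta/\kappa^{k+1}$. With any number of stations it is $\eta\exp[(\pi+o(1))/\sqrt\kappa]$ as $\kappa\to0$, so that a nonvanishing rate can be sustained for about $13.6/\sqrt\kappa$ dB and no farther. With $a/\sqrt\kappa$ stations the constant $\pi$ becomes $2a\arsinh(\pi/2a)$. The upper bounds cover all adaptive protocols with two-way public discussion between the end users. The constants are attained with coherent states, advantage distillation, and phase-sensitive amplifiers that add noise to the unused quadrature.
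\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{oss} limits the rate of quantum key distribution. Over a channel of transmissivity $\eta$, Alice and Bob can obtain at most $-\log_2(1-\eta)$ secret bits per mode if the eavesdropper Eve holds all the lost light~\cite{TGW,PLOB}. In-line amplifiers do not change this. Namiki \emph{et al.}~\cite{Namiki} showed that Gaussian stations along a pure loss line can be moved to its two ends. Ahmed and Smith~\cite{AS} recently proved a no-go theorem for the quantum capacity that also allows the stations Gaussian measurements and classical communication.

Pan \emph{et al.}~\cite{Pan} studied a weaker Eve, who collects a fraction $\kappa$ of the lost light. For a pure loss channel they obtained the bound
\begin{equation}
K\le\log_2\left(1+\frac{\eta}{\kappa(1-\eta)}\right)\label{pan}
\end{equation}
and achievable rates of the same order, $\eta/\kappa$, at high loss. The restriction thus adds about $10\log_{10}(1/\kappa)$ dB to the loss budget.

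In that model a station can no longer be moved to the end of the line, because its position determines how bright a field Eve samples. Amplification now has two opposing effects. It keeps the signal above the noise of later spans, and it offers Eve a new copy of the signal in each of them. This paper determines how far a key can be carried when the number, positions and design of the Gaussian stations are optimized together with the protocol.

That amplifiers can be useful against a limited adversary is known. Hughes and Nordholt~\cite{HN} combined an amplifier at the transmitter with advantage distillation and anticipated gains from in-line amplifiers. Kirsanov \emph{et al.}~\cite{Kirsanov} analyzed long amplified lines on the assumption that Eve can use local leaks but not the distributed loss. Notarnicola \emph{et al.}~\cite{Not} computed rates for multispan links against an unrestricted Eve and against one confined to a single span. These works evaluate particular protocols. To our knowledge, neither the optimal reach against an Eve who samples the whole line nor a converse for general Gaussian stations in this setting has been obtained.

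Our findings, all for pure loss spans, a passive Eve and unconstrained energy, are the following.
\begin{itemize}
\item For fixed $k$ and small $\kappa$, each of $k$ stations contributes a further factor of order $1/\kappa$ to the high-loss rate. Ordinary phase-insensitive amplifiers achieve this, and no Gaussian stations do better in order of magnitude.
\item The total improvement saturates at $\exp[(\pi+o(1))/\sqrt\kappa]$ as $\kappa\to0$. We also determine the leading constant when the number of stations is limited to $a/\sqrt\kappa$.
\item For every $\kappa$, Eve can reduce an entire Gaussian link to one beam splitter. Its transmissivity follows from a scalar recursion that does not involve the stations. This extends the reduction of~\cite{Namiki} to restricted eavesdropping and yields a closed-form upper bound.
\end{itemize}

Section~\ref{model} defines the model and states the results. Sections~\ref{LB} and~\ref{UB} derive the achievable rates and the upper bounds. Section~\ref{num} gives numerical values, and Section~\ref{concl} concludes. Two supporting calculations are in the appendices.

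\section{Amplified Links under Restricted Eavesdropping}\label{model}

Bold letters denote vectors of quadrature operators, with vacuum variance $1$. We fix $0<\kappa<1$ and write $\gamma=\kappa/(1-\kappa)$.

\begin{definition}
A \emph{Gaussian link} on $n$ modes has $s=k+1$ spans, with transmissivities $T_i\in(0,1)$ whose product is $\eta$, joined by $k$ stations. Span $i$ maps its input $\bm r_i$ to an output $\bm r_i'$ and to Eve's modes $\bm e_i$:
\begin{align}
\bm r_i'&=\sqrt{T_i}\,\bm r_i+\sqrt{1-T_i}\,\bm v_i,\label{span}\\
\bm e_i&=\sqrt\kappa\big(\sqrt{1-T_i}\,\bm r_i-\sqrt{T_i}\,\bm v_i\big)+\sqrt{1-\kappa}\,\bm w_i,\label{eve}
\end{align}
where $\bm v_i$ and $\bm w_i$ are in the vacuum. Station $i$ is an arbitrary Gaussian channel
\begin{equation}
\bm r_{i+1}=M_i\bm r_i'+\bm f_i .
\end{equation}
Here $M_i$ is a real matrix and $\bm f_i$ is linear in the quadratures of an independent zero-mean Gaussian ancilla. The station's environment is accessible to no one.
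\end{definition}

Each span is the passive wiretap channel of~\cite{Pan}. The $n$ modes may be successive pulses, so stations that process blocks are included. Eve knows the design of the link and has unlimited quantum memory and processing.

The capacity $K$ of a link is the largest asymptotic number of key bits per transmitted mode, with vanishing trace distance from an ideal key. Alice and Bob may use adaptive local quantum operations and unlimited authenticated public discussion. Inputs have finite but arbitrarily large mean energy. We write $K_k(\eta,\kappa)$ for the supremum of $K$ over all $n$ and all links with at most $k$ stations, allowing $k=\infty$.

Splitting a span in two with an identity station does not change $K$. Indeed, for parts $T'$ and $T''$, Eve receives the fractions $\kappa(1-T')$ and $\kappa T'(1-T'')$ of the input. A beam splitter converts her two modes into the single fraction $\kappa(1-T'T'')$ and a vacuum. We call this operation \emph{subdivision}.

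Our achievable rates use coherent states, Gaussian receivers, and one of three kinds of single-mode station:
\begin{itemize}
\item a quantum-limited phase-insensitive amplifier (PIA);
\item a phase-sensitive amplifier (PSA), which is the unitary squeezer that amplifies the $q$ quadrature;
\item a \emph{dithered} PSA, which is a PSA followed by an independent Gaussian displacement of $p$ that Eve does not know. With these stations Alice also dithers $p$.
\end{itemize}
None of them measures or stores the signal.

\begin{theorem}\label{thmUB}
Define
\begin{equation}
A(\kappa)=\kappa\exp\left(2\sqrt{\frac{1-\kappa}{\kappa}}\arccos\sqrt\kappa\right).\label{A}
\end{equation}
Every Gaussian link with $k$ stations satisfies
\begin{equation}
K\le2\log_2\frac{1+t}{1-t}\label{Kt}
\end{equation}
for some $t\in(0,1)$ with $t\le\eta\min\{\kappa^{-(k+1)},A(\kappa)\}$.
\end{theorem}

The right side of Eq.~(\ref{Kt}) is at most $7t$ for $t\le1/2$.

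\begin{theorem}\label{thmFew}
There are absolute constants $r,\kappa_0>0$ such that, for $\kappa\le\kappa_0$, $1\le k\le1/(4\sqrt\kappa)$ and all $\eta$, each of the three kinds of station achieves
\begin{equation}
K_k(\eta,\kappa)\ge r\min\left\{1,\frac{\eta}{(8k^2)^k\kappa^{k+1}}\right\}.
\end{equation}
Hence, for fixed $k$, $K_k=\Theta(\eta/\kappa^{k+1})$ uniformly in small $\kappa$ and $\eta\le\kappa^{k+1}/2$.
\end{theorem}

\begin{theorem}\label{thmMany}
Let $0<a\le\infty$, $k=\lfloor a/\sqrt\kappa\rfloor$, and
\begin{equation}
c(a)=2a\arsinh\frac{\pi}{2a},\qquad c(\infty)=\pi .
\end{equation}
For every $\epsilon>0$ there are $r,\kappa_0>0$, depending only on $a$ and $\epsilon$, such that for $\kappa\le\kappa_0$ and all $\eta$,
\begin{align}
K_k(\eta,\kappa)&\ge r\min\big\{1,\eta\,e^{(c(a)-\epsilon)/\sqrt\kappa}\big\},\label{manyLB}\\
K_k(\eta,\kappa)&\le\eta\,e^{(c(a)+\epsilon)/\sqrt\kappa},\label{manyUB}
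\end{align}
the second whenever its right side is at most $1$. Dithered PSAs achieve Eq.~(\ref{manyLB}). For $a=\infty$, plain PSAs achieve it with $\pi/\sqrt2$ in place of $\pi$, and PIAs with $\pi/2$.
\end{theorem}

In particular, as $\kappa\to0$ along $\eta=e^{-c/\sqrt\kappa}$, the rate $K_\infty$ stays bounded away from zero if $c<\pi$ and tends to zero if $c>\pi$.

\section{Achievable Rates for Amplified Links}\label{LB}

We first give a protocol that succeeds whenever a certain quadratic form is small enough. We then bound this form by the cost of a field profile along the line, and finally choose the gains and the profile.

\subsection{Eve's Conditional States}

Let $n=1$. Write the $q$ quadrature as $\sqrt{G_i}\,U$ at the input of span $i$ and as $\sqrt{T_iG_i}\,U$ at its output. The \emph{levels} $G_i>0$ are design parameters, and station $i$ has power gain $G_{i+1}/(T_iG_i)$. Alice sends a coherent state with mean $q=\sqrt{G_1}X$. The normalized field $U$ starts at $X$ and receives independent Gaussian increments with variances
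\begin{equation}
\frac1{G_1},\qquad \sigma_i=\frac{1-T_i}{T_iG_i},\qquad \frac1{T_iG_i}-\frac1{G_{i+1}}.\label{noises}
\end{equation}
These come from the coherent state, from span $i$, and from station $i$ if it is a PIA. Bob's homodyne detector gives the final value $Y$ of $U$. We write $\sigma$ for the total variance of $Y-X$.

Given $X$, the Wigner function is Gaussian and its $q$ and $p$ parts are independent. Conditioned on $(X,Y)=(x,y)$, Eve therefore holds a Gaussian state with a fixed covariance $V_q\oplus V_p$ and a mean $(m(x,y),0)$ that is linear in $(x,y)$. Define
\begin{equation}
W=V_q-\tfrac12V_p^{-1},\qquad D=m^{T}W^{-1}m.\label{D}
\end{equation}

\begin{lemma}\label{err}
Any measurement that discriminates two equiprobable Gaussian states with covariance $V_q\oplus V_p$ and means $(\pm m,0)$ errs with probability at least $e^{-D/2}/[6(1+\sqrt D)]$.
\end{lemma}

The proof is in Appendix~\ref{appErr}.

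\subsection{Advantage Distillation}

The following protocol is a Gaussian form of Maurer's repetition protocol~\cite{Maurer}. Comparing the users' error exponent with Eve's is a standard test for a positive rate~\cite{OW,GGK,Nav}, and the announcement of a direction is related to multidimensional reconciliation~\cite{Lev}. What we need beyond positivity is a rate that is uniform over links.

\begin{lemma}\label{AD}
For each $\delta\in(0,1)$ there is $r(\delta)>0$ with the following property. If some $0<x\le y/2$ satisfy
\begin{equation}
D(x,y)\le(1-\delta)\,4xy/\sigma,\label{crit}
\end{equation}
then $K\ge r(\delta)\,x/y$.
\end{lemma}

\begin{IEEEproof}
Rescale $X$ and $Y$ so that $\sigma=1$, and put $\rho=x/y$. Then $D(\rho,1)\le4(1-\delta)\rho$. Let $\Lambda_0\ge11$ be a large constant depending only on $\delta$, and use blocks of
\[
N=\lceil2\Lambda_0(1-\rho)/\rho\rceil\le2\Lambda_0/\rho
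\]
pulses. Alice draws the entries of $X\in\mathbb R^N$ independently from the centered Gaussian of variance $\rho/(1-\rho)$. Then $X=\rho Y+C$, where $C$ has covariance $\rho I$ and is independent of $Y$.

Bob draws a uniform sign $S$ and announces $Y'=SY$. The sign $S$ is independent of $(Y',C)$. The public number $\Lambda=\rho|Y'|^2$ has mean in $[2\Lambda_0,2\Lambda_0+1]$ and variance at most $4\Lambda_0+2$. The block is kept only if $\Lambda\in[\Lambda_0,3\Lambda_0]$, which has probability at least $1/2$ by Chebyshev's inequality. Alice computes
\begin{equation}
\frac{X\cdot Y'}{\sqrt\rho\,|Y'|}=S\sqrt\Lambda+Z,\qquad Z=\frac{C\cdot Y'}{\sqrt\rho\,|Y'|},
\end{equation}
where $Z$ is standard normal given $Y'$. She publicly accepts if this number is within $1$ of $\pm\sqrt\Lambda$, and takes its sign as her bit $S_A$.

Condition on $Y'$. Acceptance with $S_A=S$ is the event $|Z|\le1$, of probability above $2/3$. Acceptance with $S_A\ne S$ has probability at most $\frac12e^{-(2\sqrt\Lambda-1)^2/2}$. An accepted bit is thus wrong with probability at most $e^{-2\Lambda+2\sqrt\Lambda}\le1/2$.

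Now reveal $C$ to Eve, and tell her whether $S_A=S$. This can only lower her conditional entropy. Given acceptance and agreement, $S$ is still uniform. After she removes the displacement due to $C$, the mean of her $j$th system is $SY_j'\,m(\rho,1)$. For the whole block, the quantity in Eq.~(\ref{D}) is
\[
|Y'|^2D(\rho,1)\le4(1-\delta)\Lambda .
\]
The conditional entropy of a bit is at least its conditional min-entropy, which is at least the smallest error probability. By Lemma~\ref{err}, Eve's conditional entropy of $S$ exceeds Alice's by at least
\begin{equation}
\frac{e^{-2(1-\delta)\Lambda}}{12(1+2\sqrt\Lambda)}-H_2\big(e^{-2\Lambda+2\sqrt\Lambda}\big),
\end{equation}
where $H_2$ is the binary entropy. For large $\Lambda_0$ this has a positive minimum on $[\Lambda_0,3\Lambda_0]$ that depends only on $\delta$.

The blocks are independent and identically distributed, so the entropy difference is an achievable rate per accepted block~\cite{DW,FAR}. Fine quantization of the public message changes it arbitrarily little. Blocks are accepted with probability at least $1/3$, and division by $N$ proves the claim.
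\end{IEEEproof}

\subsection{The Cost of a Field Profile}

A \emph{path} from $x$ to $y$ prescribes the value of $U$ after each noise source in Eq.~(\ref{noises}), starting at $x$ and ending at $y$. Let $U_i^-$ and $U_i^+$ be its values at the input and output of span $i$. Its \emph{cost} is
\begin{equation}
\Gamma=\sum_{\rm sources}\frac{(\text{increment})^2}{\text{variance}}
+\frac\kappa\nu\sum_i\frac{G_i(U_i^--T_iU_i^+)^2}{1-T_i},\label{cost}
\end{equation}
where
\begin{equation}
\nu=\begin{cases}1-\kappa-\dfrac1{2(1-\kappa)}&\text{for PIAs and plain PSAs},\\[2mm]
1-3\kappa/2&\text{for dithered PSAs}.\end{cases}
\end{equation}
In the rest of this section $\kappa\le0.1$, so that $\nu\ge1/4$.

\begin{lemma}\label{path}
Every path from $x$ to $y$ satisfies $D(x,y)\le\Gamma-(y-x)^2/\sigma$. In the dithered case this holds once the dither variance is large enough.
\end{lemma}

\begin{IEEEproof}
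By Eqs.~(\ref{span}) and~(\ref{eve}), Eve's $i$th $q$ quadrature is
\[
F_i=\sqrt{\kappa G_i/(1-T_i)}\,(U_i^--T_iU_i^+)
\]
plus independent noise of variance $1-\kappa$. Let $\zeta$ be the vector of increments divided by their standard deviations. Conditioned on $(x,y)$ we have $\zeta=\zeta_0+\zeta_\perp$, where $\zeta_0$ is fixed with $|\zeta_0|^2=(y-x)^2/\sigma$, and $\zeta_\perp$ is standard normal on a fixed hyperplane orthogonal to $\zeta_0$. Thus $F=m+L\zeta_\perp$ for a linear map $L$, and $V_q=LL^T+(1-\kappa)I$.

The vacua $\bm w_i$ give $V_p\ge(1-\kappa)I$. The dithers enter Eve's $p$ quadratures through a triangular matrix with nonzero diagonal, so large dithers give $V_p\ge I/\kappa$. In either case $W\ge LL^T+\nu I$. Hence
\begin{align}
D&\le m^T(LL^T+\nu I)^{-1}m\nonumber\\
&=\min_{\zeta_\perp}\big(|\zeta_\perp|^2+|m+L\zeta_\perp|^2/\nu\big).
\end{align}
Paths correspond to values of $\zeta_\perp$, and the expression being minimized is $\Gamma-|\zeta_0|^2$.
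\end{IEEEproof}

Our links end with one long span. We call everything before it, including the last station, the \emph{head}. Let $\eta_h$ be the product of the head's span transmissivities and $\sigma_h$ its total noise variance.

\begin{lemma}\label{tail}
Let $Q\ge1$, $\epsilon_0=1/(40Q^5)$ and $\kappa\le\epsilon_0$. Suppose that a head with final level $G_s=\epsilon_0/\kappa$ has a path from $x$ to $x'$ of cost $\Gamma_h$, where $x,x',\sigma_h\in[1/Q,Q]$ and
\begin{equation}
\frac{(x+x')^2}{\sigma_h}-\Gamma_h\ge\frac1Q.\label{margin}
\end{equation}
Then for every $\eta$ there is a link, using no other stations, with $K\ge r\min\{1,\eta/(\kappa\eta_h)\}$. The constant $r>0$ depends only on $Q$.
\end{lemma}

\begin{IEEEproof}
Suppose first that $T_s=\eta/\eta_h\le\kappa$. Then
\[
\frac{\kappa}{2\epsilon_0T_s}\le\sigma_s\le\frac{\kappa}{\epsilon_0T_s}.
\]
Let $\beta=(x+x')/\sigma_h$, which lies in $[Q^{-2},2Q^2]$, and extend the path to $y=x'+\beta\sigma_s$. This gives $x+y=\beta\sigma$ and
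\[
(x+y)^2/\sigma=(x+x')^2/\sigma_h+\beta^2\sigma_s .
\]
The last span adds $\beta^2\sigma_s$ to the first sum in Eq.~(\ref{cost}). Since $x'-T_sy=(1-T_s)(x'-\beta/G_s)$, it adds at most
\[
4(\epsilon_0x'^2+\kappa^2\beta^2/\epsilon_0)\le20\epsilon_0Q^4=1/(2Q)
\]
to the second term. Lemma~\ref{path} and Eq.~(\ref{margin}) now give
\[
D(x,y)\le4xy/\sigma-1/(2Q).
\]
As $4xy/\sigma\le4x\beta\le8Q^3$, Eq.~(\ref{crit}) holds with $\delta=1/(16Q^4)$. Also $2\le y/x\le3Q^3\kappa/(\epsilon_0T_s)$. Lemma~\ref{AD} yields $K\ge rT_s/\kappa$.

If $\eta>\kappa\eta_h$, take the link with $T_s=\kappa$ and cut it where the transmissivity from Alice equals $\eta$, subdividing a span if necessary. Bob simulates the remainder in his laboratory. This only removes modes from Eve.
\end{IEEEproof}

\subsection{A Fixed Number of Stations}

\begin{IEEEproof}[Proof of Theorem~\ref{thmFew}]
Take a head of $k$ spans, each with transmissivity $T=8k^2\kappa\le1/2$ and level $G=k(1-T)/T$. Set $Q=4$. The first $k-1$ stations have gain $1/T$. The last has gain at least $\epsilon_0/(k\kappa)\ge4\epsilon_0/\sqrt\kappa$, which exceeds $1$ for small $\kappa$.

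The spans contribute $1$ to $\sigma_h$, the coherent state at most $1/k$, and the stations at most $(k+1)/k$. So $1\le\sigma_h\le4$. The constant path $U=1$ costs
\[
\Gamma_h=k^2\kappa(1-T)^2/(\nu T)\le1/2 .
\]
Equation~(\ref{margin}) holds, and Lemma~\ref{tail} applies with $\eta_h=(8k^2\kappa)^k$. The matching upper bound is Theorem~\ref{thmUB}.
\end{IEEEproof}

\subsection{Many Stations}

To reach the constant $\pi$ we let the signal power follow a squared sine, low near the two ends of the head and high in the middle.

\begin{IEEEproof}[Proof of the achievability claims in Theorem~\ref{thmMany}]
Fix $T=e^{-\ell}$ and $\theta_0\in(0,\pi/2)$, and let $\kappa\to0$. Put $N_f=2$ for PIAs and $N_f=1$ otherwise. Define
\[
h=2\sinh(\ell/2)\sqrt{N_f\kappa/\nu},\qquad\theta_i=\theta_0+ih .
\]
The head has $k_h=\lfloor(\pi-2\theta_0)/h\rfloor$ spans of transmissivity $T$, with levels
\begin{equation}
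G_i=\frac{N_f(1-T)}{Th}\sin^2\theta_i .
\end{equation}
Thus $N_f\sigma_i=h/\sin^2\theta_i$. The final level is $\epsilon_0/\kappa$, for any fixed $\epsilon_0$. All gains exceed $1$ for small $\kappa$. By Eq.~(\ref{noises}), a PIA at position $i<k_h$ adds variance $\sigma_i(1+O(h))$. The coherent state and the last PIA each add variance $\Theta(h)$.

Choose the path that starts at $x=1/\sin\theta_0$, has zero increment at the coherent state, and equals $1/\sin\theta_i$ after station $i$. For PIAs, divide each step equally between the span and its station. Step $i<k_h$ contributes $h\cot^2\theta_i+O(h^2)$ to the first sum in Eq.~(\ref{cost}), and the last step contributes $O(h)$. Since $U_i^--TU_i^+=(1-T)/\sin\theta_i+O(h)$, each span contributes $h+O(h^2)$ to the second term. These Riemann sums give
\begin{align}
\Gamma_h&\to\int_{\theta_0}^{\pi-\theta_0}(\cot^2\theta+1)\,d\theta=2\cot\theta_0,\\
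\sigma_h&\to\int_{\theta_0}^{\pi-\theta_0}\frac{d\theta}{\sin^2\theta}=2\cot\theta_0 .
\end{align}
The endpoint $x'$ tends to $1/\sin\theta_0$. The left side of Eq.~(\ref{margin}) therefore tends to
\[
\frac{2}{\sin\theta_0\cos\theta_0}-2\cot\theta_0=2\tan\theta_0>0 .
\]
None of these limits involves $\epsilon_0$, so Lemma~\ref{tail} applies for small $\kappa$ with $Q$ depending only on $\theta_0$. The loss of the head satisfies
\begin{equation}
\sqrt\kappa\,\ln\frac1{\eta_h}\to(\pi-2\theta_0)\sqrt{\frac{\nu_0}{N_f}}\;\frac{\ell}{2\sinh(\ell/2)},\label{headloss}
\end{equation}
where $\nu_0=1$ with dither and $\nu_0=1/2$ without.

For $a=\infty$, choose $\ell$ and $\theta_0$ small. The limit approaches $\pi$, $\pi/\sqrt2$ and $\pi/2$ for dithered PSAs, plain PSAs and PIAs. For finite $a$, use dithered PSAs with $2\sinh(\ell/2)=\pi/a$. Then $k_h\le a/\sqrt\kappa$ and the limit is $(1-2\theta_0/\pi)c(a)$, so a small $\theta_0$ again suffices.
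\end{IEEEproof}

\section{Upper Bounds for Arbitrary Gaussian Stations}\label{UB}

\subsection{Reduction to One Beam Splitter}

Set $t_0=1$. Given $t_{i-1}$, let $u_i$ be the smaller root of
\begin{equation}
\gamma\,u_i(1-u_i)=T_i(t_{i-1}-u_i)^2,\label{root}
\end{equation}
and put
\begin{equation}
t_i=T_it_{i-1}+(1-T_i)u_i.\label{rec}
\end{equation}
We have $0<u_i<t_i<t_{i-1}$. For $i=1$ this follows from $u_1=T_1/(\gamma+T_1)$. For later $i$ it follows by comparing the two sides of Eq.~(\ref{root}) at $u_i=0$ and $u_i=t_{i-1}$.

\begin{proposition}\label{reduce}
Let $t=t_s$, and let $\bm b=\bm r_s'$ be Bob's modes. By a Gaussian operation on her own systems, Eve can produce $n$ modes $\bm e$ such that
\begin{equation}
\bm b=\sqrt t\,\bm a+\sqrt{1-t}\,\bm c,\qquad
\bm e=\sqrt{1-t}\,\bm a-\sqrt t\,\bm c.\label{BS}
\end{equation}
Here $\bm a$ is the output of a Gaussian channel acting on Alice's input. The modes $\bm c$ are in a fixed Gaussian state, independent of $\bm a$ and of any reference system.
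\end{proposition}

\begin{IEEEproof}
We refer every field to Bob's end of the line. Let $P_s=I$ and $P_i=\sqrt{T_{i+1}}P_{i+1}M_i$, and define
\begin{align*}
\bm d_i&=\sqrt{T_i}P_i\bm r_i,&\bm\chi_i&=\sqrt{T_{i+1}}P_{i+1}\bm f_i,\\
\bm\xi_i&=\sqrt{1-T_i}P_i\bm v_i,&\bm\xi_i'&=\sqrt{1-T_i}P_i\bm w_i,
\end{align*}
with $\bm\chi_s=0$ and $\bm d_{s+1}=\bm b$. Then $\bm d_{i+1}=\bm d_i+\bm\xi_i+\bm\chi_i$. No matrix needs to be invertible. By Eq.~(\ref{eve}), Eve holds the operators
\begin{align}
\bm z_i&=\sqrt{\frac{T_i}{\kappa(1-T_i)}}\,P_i\bm e_i\nonumber\\
&=\bm d_i-\frac{T_i}{1-T_i}\bm\xi_i+\frac{\sqrt{T_i/\gamma}}{1-T_i}\bm\xi_i'.
\end{align}
She also prepares her own independent copy of each station's ancilla, which gives her a copy $\bm\chi_i'$ of $\bm\chi_i$. Consider
\begin{equation}
\bm j=\sum_i(t_{i-1}-t_i)\bm z_i+\sum_i\sqrt{t_i(1-t_i)}\,\bm\chi_i'.
\end{equation}

We expand $\bm\alpha=t\bm b+\bm j$, using $t_{i-1}-t_i=(1-T_i)(t_{i-1}-u_i)$. The coefficient of $\bm d_1$ is $1$ and that of $\bm\chi_i$ is $t_i$. The coefficient of $\bm\xi_i$ is $t_i-T_i(t_{i-1}-u_i)=u_i$. That of $\bm\xi_i'$ is $(t_{i-1}-u_i)\sqrt{T_i/\gamma}$, which equals $\sqrt{u_i(1-u_i)}$ by Eq.~(\ref{root}). With $\bm\beta=\bm b-\bm\alpha=(1-t)\bm b-\bm j$, we obtain
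\begin{align}
\bm\alpha=\bm d_1&+\sum_i\sqrt{u_i}\big(\sqrt{u_i}\,\bm\xi_i+\sqrt{1-u_i}\,\bm\xi_i'\big)\nonumber\\
&+\sum_i\sqrt{t_i}\big(\sqrt{t_i}\,\bm\chi_i+\sqrt{1-t_i}\,\bm\chi_i'\big),\\
\bm\beta={}&\sum_i\sqrt{1-u_i}\big(\sqrt{1-u_i}\,\bm\xi_i-\sqrt{u_i}\,\bm\xi_i'\big)\nonumber\\
&+\sum_i\sqrt{1-t_i}\big(\sqrt{1-t_i}\,\bm\chi_i-\sqrt{t_i}\,\bm\chi_i'\big).
\end{align}
Corresponding brackets are built from the two outputs of a beam splitter fed with two copies of a zero-mean Gaussian state. Those outputs are again two independent copies. Thus $\bm\beta$ acts on a separate system from $\bm\alpha$, and that system is in a fixed Gaussian state.

In particular $\bm\alpha$ commutes with $\bm\beta$. Also $\bm b$ commutes with $\bm j$, since they belong to different parties. The commutator matrices therefore satisfy
\[
0=[\bm\alpha,\bm\beta^T]=t(1-t)[\bm b,\bm b^T]-[\bm j,\bm j^T].
\]
So $\bm e=\bm j/\sqrt{t(1-t)}$ is a canonical set of $n$ modes. Eve can isolate it by a Gaussian unitary and discard the rest. Finally,
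\begin{align*}
\bm a&=\bm\alpha/\sqrt t=\sqrt t\,\bm b+\sqrt{1-t}\,\bm e,\\
\bm c&=\bm\beta/\sqrt{1-t}=\sqrt{1-t}\,\bm b-\sqrt t\,\bm e
\end{align*}
are canonical, and inverting these relations gives Eq.~(\ref{BS}).
\end{IEEEproof}

\begin{lemma}\label{BScap}
For any Gaussian state of $\bm c$, the wiretap channel in Eq.~(\ref{BS}) has secret key capacity at most $2\log_2[(1+t)/(1-t)]$ per mode.
\end{lemma}

The proof is in Appendix~\ref{appBS}. A key that is secure against Eve remains secure after she processes her systems, and Alice can apply the channel that produces $\bm a$ herself. Hence Eq.~(\ref{Kt}) holds with $t=t_s$, computed for the link or for any subdivision of it.

For one span, $t_1=\eta/[\eta+\kappa(1-\eta)]$, and Eq.~(\ref{pan}) reads $K\le-\log_2(1-t_1)$. Lemma~\ref{BScap} is weaker by a constant factor in that case, but it allows $\bm c$ to carry noise that Eve does not purify.

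\subsection{Solving the Recursion}

\begin{IEEEproof}[Proof of Theorem~\ref{thmUB}]
Since $t_{i-1}-u_i\le1-u_i$, Eq.~(\ref{root}) gives $u_i\le T_it_{i-1}/\gamma$. Hence
\begin{equation}
t_i\le T_it_{i-1}/\kappa,\label{step}
\end{equation}
and $t_s\le\eta/\kappa^{k+1}$.

For the other bound, subdivide the link into spans whose largest loss tends to zero. The discriminant of Eq.~(\ref{root}) is $\gamma^2+4\gamma Tt(1-t)>0$, so its smaller root $u(t,T)$ is smooth on $[0,1]^2$. Equation~(\ref{rec}) is then a convergent Euler scheme for
\begin{equation}
\frac{dt}{d\ell}=-(t-u),\qquad t-u=\sqrt{\gamma u(1-u)},\label{ode}
\end{equation}
where $\ell$ is the accumulated value of $\ln(1/T_i)$. Equation~(\ref{Kt}) passes to the limit by continuity.

Put $\kappa=\sin^2\phi$ and $u=\sin^2\psi$. Then
\[
t=\frac{\sin\psi\,\sin(\psi+\phi)}{\cos\phi},\qquad0<\psi\le\frac\pi2-\phi,
\]
and $t=1$ corresponds to $\psi=\pi/2-\phi$. Equation~(\ref{ode}) becomes $d\ell/d\psi=-2(\cot\phi+\cot2\psi)$. It follows that $e^{\ell+2\psi\cot\phi}\sin2\psi$ is constant, and so
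\[
te^\ell\propto\frac{\sin(\psi+\phi)}{\cos\psi}\,e^{-2\psi\cot\phi}.
\]
The quantity $te^\ell$ increases with $\ell$ because $u>0$, and $\psi\to0$ as $\ell\to\infty$. Starting from a given $\psi$, it can therefore grow by at most the factor
\begin{equation}
\frac{\sin\phi\cos\psi}{\sin(\psi+\phi)}\,e^{2\psi\cot\phi}\le e^{2\psi/\sqrt\gamma}.\label{growth}
\end{equation}
At $\psi=\pi/2-\phi$ the left side is $A(\kappa)$. Thus $t\le A(\kappa)\eta$ at $\ell=\ln(1/\eta)$. We use the smaller of the two values of $t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Eq.~(\ref{manyUB})]
It suffices to establish Eq.~(\ref{Kt}) for a $t$ with $\sqrt\kappa\ln(t/\eta)\le c(a)+\epsilon/2$, uniformly over links, when $\kappa$ is small. The remaining factor $e^{\epsilon/(2\sqrt\kappa)}$ then ensures $t\le1/2$ and absorbs the constant $7$. For $a=\infty$ this follows from $\sqrt\kappa\ln A(\kappa)\to\pi$.

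Let $a$ be finite and fix $\tau\in(0,1)$. Run the recursion on the original spans until $t_i\le\tau$ for the first time, or until the link ends. Subdivide any remainder finely. There $\sin^2\psi=u\le\tau$, so by Eq.~(\ref{growth}) the remainder contributes at most $2\arcsin\sqrt\tau/\sqrt\gamma$ to $\ln(t/\eta)$.

Each of the original spans used has $t_{i-1}>\tau$. With $\ell_i=\ln(1/T_i)$, it contributes
\[
\ln\frac{t_i}{T_it_{i-1}}\le\min\{\ell_i,\ln(1/\kappa)\},
\]
by $t_i<t_{i-1}$ and Eq.~(\ref{step}). Assign to it the angle
\begin{equation}
\vartheta_i=\int_{t_i}^{t_{i-1}}\frac{dz}{\sqrt{z(1-z)}},\qquad\sum_i\vartheta_i\le\pi .
\end{equation}
On this interval $z(1-z)\le t_{i-1}(1-u_i)$. Equations~(\ref{root}) and~(\ref{rec}) then give
\begin{equation}
\vartheta_i\ge2\sqrt\gamma\,\sinh(\ell_i/2)\sqrt{u_i/t_{i-1}}.\label{angle}
\end{equation}

Call a span long if $T_i<\sqrt\kappa$. For small $\kappa$, a long span has $\vartheta_i\ge\kappa^{1/4}/2$. This follows from Eq.~(\ref{angle}) when $u_i\ge t_{i-1}/2$, and otherwise from $\vartheta_i\ge2(t_{i-1}-t_i)\ge(1-T_i)\tau$. There are thus at most $2\pi\kappa^{-1/4}$ long spans. Together they contribute at most $2\pi\kappa^{-1/4}\ln(1/\kappa)=o(1/\sqrt\kappa)$.

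For the other spans, $t_{i-1}-u_i\le\frac12\sqrt{\gamma/T_i}=O(\kappa^{1/4})$, so $u_i/t_{i-1}\to1$ uniformly. Summing Eq.~(\ref{angle}) over them gives
\[
\sum_i\sinh(\ell_i/2)\le\frac{\pi+o(1)}{2\sqrt\gamma}.
\]
There are at most $k+1$ terms. Padding with zeros and using the convexity of $\sinh$ on $[0,\infty)$, we find
\[
\sum_i\ell_i\le2(k+1)\arsinh\frac{\pi+o(1)}{2(k+1)\sqrt\gamma}=\frac{c(a)+o(1)}{\sqrt\kappa}.
\]
Altogether $\sqrt\kappa\ln(t/\eta)\le c(a)+2\arcsin\sqrt\tau+o(1)$. A small enough $\tau$ completes the proof of Theorem~\ref{thmMany}.
\end{IEEEproof}

\section{Comparison with the Unamplified Channel}\label{num}

Table~\ref{tab} compares the high-loss value $1/\kappa$ of $t/\eta$ for a bare channel with its upper bound $A(\kappa)$ for all Gaussian links. When Eve collects half of the lost light, stations can change this ratio by less than $1$ dB.

\begin{table}[ht]
\centering
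\caption{The ratio $t/\eta$ without stations, and its upper bound with stations}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$\kappa$&$0.5$&$0.1$&$10^{-2}$&$10^{-3}$&$10^{-4}$\\\hline
$1/\kappa$ (dB)&3.0&10&20&30&40\\
$A(\kappa)$ (dB)&3.8&22.5&107&393&1316\\\hline
\end{tabular}
\end{table}

The constants $r$ in Section~\ref{LB} are small, and we have not optimized them. Well inside the maximum reach, an elementary calculation already gives sizable rates. Take $s$ spans of transmissivity $T$, joined by PIAs of gain $1/T$. Alice sends Gaussian modulated coherent states $|\alpha\rangle$ with mean photon number $\mu$, and Bob uses heterodyne detection. Their mutual information is $\log_2(1+\mu/\sigma)$, with $\sigma=1+s(1-T)/T$.

Eve's state is $|\sqrt{\kappa(1-T)}\,\alpha\rangle^{\otimes s}$ subject to a random displacement independent of $\alpha$. Her Holevo information is at most $g(s\kappa(1-T)\mu)$, where $g(x)=(x+1)\log_2(x+1)-x\log_2x$. Direct reconciliation~\cite{DW} with $\mu\to\infty$ gives
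\begin{equation}
K\ge-\log_2\left[e\kappa s(1-T)\left(1+\frac{s(1-T)}T\right)\right].
\end{equation}
For $\kappa=10^{-4}$ and twenty spans of $10$ dB, this exceeds $0.17$ bits per mode. Without amplifiers, Eq.~(\ref{pan}) limits every protocol on the same $200$ dB line to less than $1.5\times10^{-16}$ bits per mode.

\section{Conclusions and Summary}\label{concl}

Against a passive Eve who collects a small fraction $\kappa$ of the lost light, Gaussian stations increase the loss over which a constant key rate survives from $\ln(1/\kappa)$ to $\pi/\sqrt\kappa$, in natural units and to leading order. For each fixed $\kappa$, the rate nevertheless remains at most linear in $\eta$ at high loss. The upper bound does not depend on what the stations do, and it holds even though their internal noise is hidden from Eve.

Our proof that $\pi$ is attained uses hidden noise in the unused quadrature. For plain PSAs we place the constant between $\pi/\sqrt2$ and $\pi$, and for PIAs between $\pi/2$ and $\pi$. Their exact values remain open. So does the reach under an energy constraint, or against an Eve who also injects light, neither of which our achievable rates cover.

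\appendices

\section{Eve's Error Probability}\label{appErr}

We prove Lemma~\ref{err}. The uncertainty relation gives $V_0=V_q-V_p^{-1}\ge0$. Put $z=W^{-1}m$ and split $m=m_1+m_2$, with $m_1=V_0z$ and $m_2=V_p^{-1}z/2$. Then $D=D_1+D_2$, where $D_1=z^TV_0z$ and $D_2=z^TV_p^{-1}z/2$.

Give Eve two independent systems. The first is a classical Gaussian vector with mean $\pm m_1$ and covariance $V_0$. The second is the pure Gaussian state with covariance $V_p^{-1}\oplus V_p$ and mean $(\pm m_2,0)$. Displacing the second by the first produces the original state, so this can only help her.

The two classical distributions have a common part of weight $2\Phi(-\sqrt{D_1})$, where $\Phi$ is the standard normal distribution function. On that part she must discriminate two equiprobable pure states with squared overlap $e^{-m_2^TV_pm_2}=e^{-D_2/2}$. By the Helstrom formula she then errs with probability
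\[
\tfrac12\big(1-\sqrt{1-e^{-D_2/2}}\big)\ge\tfrac14e^{-D_2/2}.
\]
The bound $\Phi(-x)\ge e^{-x^2/2}/[\sqrt{2\pi}(1+x)]$ for $x\ge0$, together with $2\sqrt{2\pi}<6$, proves the lemma.

\section{The Beam Splitter with a Noisy Second Input}\label{appBS}

We prove Lemma~\ref{BScap} by the intrinsic information method~\cite{MW,CEHHOR}, using a balanced beam splitter as in~\cite{TGW}.

A Gaussian unitary applied to both inputs of Eq.~(\ref{BS}) is equivalent to the same unitary applied to both outputs. By Williamson's theorem we may thus take $\bm c$ to be a product of thermal states and treat each mode as one channel use. Let that mode of $\bm c$ have mean photon number $\bar n$. Eve mixes her output with another such thermal state on a balanced beam splitter and keeps one port, $J$.

Consider the conditional mutual information between Alice's and Bob's systems, given Eve's systems and the public record. We use its extension to infinite dimensions, which is nonnegative, obeys the chain rule and is monotone under local channels~\cite{Shirokov}. It is initially zero, and local operations and public discussion do not increase it. If the protocol ends with an almost ideal key, continuity of conditional entropy shows that it is at least $1-o(1)$ times the key length, less $o(1)$.

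Suppose that before a channel use the three parties hold $AA'$, $B_0$ and $J_0$, and that the use maps $A'$ to $BJ$. Then
\begin{align}
I(A;BB_0|JJ_0)&\le I(AJ;B_0|J_0)+I(AB_0J_0;B|J)\nonumber\\
&\le I(AA';B_0|J_0)+I(R;B|J),
\end{align}
where $R$ purifies $A'$. Each use therefore adds at most the supremum of $I(R;B|J)$ over finite-energy inputs.

If $F$ is the environment of $A'\to BJ$, then $I(R;B|J)=H(B|J)+H(B|F)$. This is concave in the input and invariant under displacements. Among states with given first and second moments, the Gaussian state maximizes conditional entropy~\cite{EW}, so Gaussian inputs suffice. Every sufficiently bright thermal state is a mixture of displacements of a given Gaussian state. The supremum is therefore the limit over thermal inputs with mean photon number $\mu\to\infty$.

Let $\lambda=(1-t)/2$. The map $A'\to J$ is a thermal attenuator with transmissivity $\lambda$ and environment $\bar n$. A beam splitter on $BJ$ turns $A'\to BJ$ into the corresponding attenuator with transmissivity $t+\lambda=1-\lambda$, together with an independent thermal mode. For an attenuator of transmissivity $\lambda'$ with thermal input, the mutual information between $R$ and the output is~\cite{HW}
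\[
g(\mu)+\log_2\frac{\lambda'}{1-\lambda'}-g(\bar n)+o(1).
\]
Consequently
\[
I(R;B|J)=I(R;BJ)-I(R;J)\to2\log_2\frac{1+t}{1-t},
\]
whatever the value of $\bar n$. This proves the lemma.

\end{document}
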